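\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\Xin}{\mathcal X_{\mathrm{in}}}
\newcommand{\Xout}{\mathcal X_{\mathrm{out}}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\Sin}{S_{\mathrm{in}}}
\newcommand{\Sout}{S_{\mathrm{out}}}
\newcommand{\one}{\mathbf 1}

\title{Sharp Limits on the Global Convergence of Iteratively Reweighted Least Squares for Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

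\begin{document}
\maketitle

\begin{abstract}
Iteratively reweighted least squares (IRLS) with dynamic smoothing recovers a subspace from any initialization when the inliers dominate the outliers by a large spectral margin. We determine how far this margin can be reduced for Gaussian inliers. If the outlier spectrum may exceed the inlier spectrum by any fixed factor larger than one, then IRLS can fail for every sequence of regular weight functions of the residual, monotone or not. With an outlier fraction $\eta\gtrsim1/d$, where $d$ is the subspace dimension, it fails from all but an $e^{-\Omega(\eta d)}$ fraction of initializations. We also find the exact threshold of the Fast Median Subspace algorithm with smoothing at the $\gamma$-quantile. For adversarial outliers of the same magnitude as the inliers and all large $d$, global convergence breaks down at the outlier fraction $\gamma/(d+1)$. The affine version of the algorithm, whose global convergence was open, has the same threshold.
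\end{abstract}

\section{Introduction}

In robust subspace recovery (RSR), a dataset $\X=\Xin\cup\Xout\subset\R^D$ contains inliers on an unknown $d$-dimensional subspace $L_\star$, together with outliers. The task is to find $L_\star$. Principal component analysis (PCA) is unreliable here, and a common remedy is iteratively reweighted least squares (IRLS). One weights each point by a function of its distance to the current subspace, recomputes the principal subspace, and repeats.

\citet{LLMZ} proved that one such method converges linearly to $L_\star$ from every initialization. Their method, Fast Median Subspace with Dynamic Smoothing (FMS-DS), caps the weights at the $\gamma$-quantile of the residuals. Their hypotheses require the inliers to dominate the outliers spectrally by a large factor. For Gaussian inliers and adversarial outliers of the same magnitude, the hypotheses hold when $\nin/\nout\gtrsim d$. For the affine variant, AFMS-DS, they obtained a local theorem at the ratio $\sqrt d$, and they asked whether there is a global theorem or an obstruction to one.

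These guarantees might be improved by a finer analysis, by other weights or smoothing schedules, or by asking for convergence only from a random initialization. This paper bounds what each of these can achieve.

\subsection{Contributions}

Normalize the inliers to have unit variance in each direction of $L_\star$, and put
\begin{equation}\label{eq:etab}
\eta=\frac{\nout}{n},\qquad b=\Big\|\frac1n\sum_{x\in\Xout}xx^\top\Big\|.
\end{equation}
For small $\eta$, PCA can lose a whole direction of $L_\star$ once $b$ exceeds $1$. Our results are as follows.
\begin{enumerate}
\item Changing the weights cannot carry IRLS past the PCA threshold. We construct data with $b\le1+\tau$, for any $\tau>0$, and a set of subspaces nearly orthogonal to $L_\star$ that no regular reweighting step can leave (Theorem~\ref{thm:trap}). The weight function may be nonmonotone, may change at every step, and may be chosen with knowledge of $L_\star$. The set contains the PCA subspace and all but a $2e^{-c\eta d}$ fraction of the Grassmannian.
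\item For small $\eta$, the worst-case boundary of global convergence of FMS-DS is exactly $\eta+b=\gamma$ (Theorem~\ref{thm:exact}). Convergence has rate $3/4$ all the way up to this boundary. Taking $\gamma$ near $1$ shows that the constant $1$ in the first result is sharp. In the adversarial model of \citet{LLMZ}, the critical outlier fraction is $\gamma/(d+1)$ for all large $d$ (Corollary~\ref{cor:sphere}).
\item AFMS-DS has the same boundary. This answers the affine question for isotropic Gaussian inliers. A global theorem does hold, but it needs an inlier-to-outlier ratio of order $d$ rather than $\sqrt d$.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:setup} describes the model and earlier work. Section~\ref{sec:alg} defines the algorithms. Section~\ref{sec:theory} states and proves the two theorems, using four lemmas that are proved in Section~\ref{sec:proofs}.

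\subsection{Notation}

We write $n$, $\nin$ and $\nout$ for the sizes of the multisets $\X$, $\Xin$ and $\Xout$. The orthogonal projectors onto $L$ and $L^\perp$ are $P_L$ and $Q_L$, shortened to $P_\star$ and $Q_\star$ when $L=L_\star$. The largest principal angle is $\theta_1$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma_j$ the $j$th largest singular value. Vector and matrix terms written as $O(\cdot)$ are bounded in $\|\cdot\|$. Throughout, $\zeta\sim N(0,1)$, $g\sim N(0,P_\star)$, and $y$ is a fixed unit vector orthogonal to $L_\star$.

\section{Problem Setup and Related Work}\label{sec:setup}

\subsection{Problem Formulation and Background}

We call the inliers \emph{Gaussian} if they are independent copies of $g$. The algorithms below commute with scaling, and their affine versions commute with translation. Fixing the variance and the mean therefore loses no generality. The affine algorithms do not use the fact that the true subspace passes through the origin.

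Proposition~2 of \citet{LLMZ} takes inliers from $N(0,\sigma_{\mathrm{in}}^2P_\star/d)$ and arbitrary outliers on the unit sphere. In our scaling these outliers have squared norm $\rho=d/\sigma_{\mathrm{in}}^2$, so $b\le\eta\rho$. We call this the \emph{spherical adversarial model}.

Write a $d$-dimensional affine subspace as $A=L+v$ with $v\perp L$, and let $M$ be the restriction of $Q_L$ to $L_\star$. The singular values of $M$ are the sines of the principal angles between $L$ and $L_\star$, and $\dist(z,A)=\|Mz-v\|$ for $z\in L_\star$. We measure the error by
\[
\err(A)=\big(\|M\|_F^2+\|v\|^2\big)^{1/2}=\big(\E\dist^2(g,A)\big)^{1/2}.
\]
We also use the energy $F(L)=\sum_{x\in\X}\dist(x,L)$ and the two statistics of \citet{LLMZ},
\[
\Sin=\min_{u\in L_\star,\,\|u\|=1}\sum_{x\in\Xin}|u^\top x|,\qquad
\Sout=\sup_{L,\,\epsilon>0}\Big\|\sum_{x\in\Xout}\frac{P_Lxx^\top Q_L}{\max(\dist(x,L),\epsilon)}\Big\|.
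\]
Their Assumption~2 requires $\Sin>3\sqrt d\,\Sout$. Their Assumption~3 bounds $b$ by a multiple of a trimmed inlier variance.

\subsection{Review of Related Work}

\subsubsection{RSR with Adversarial Outliers}

Ratios $\nin/\nout$ of order $d$ suffice for Outlier Pursuit \citep{XCS} and for the methods of \citet{ML}. The latter paper also shows that inliers in general position identify $L_\star$ at a ratio close to $1$. Gaussian parameters can be estimated efficiently under a constant fraction of outliers \citep{DKKLMS}. Our lower bounds thus concern reweighting, and they do not assert that the recovery problem is hard. In this they differ from the conditional worst-case hardness of \citet{HM}.

Exact thresholds are known for Tyler's M-estimator, both for its breakdown point \citep{DT} and for subspace recovery \citep{LZ}. That estimator has a geodesically convex objective, so spurious attractors do not arise. We know of no earlier exact threshold for FMS-DS under adversarial outliers.

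\subsubsection{IRLS and Its Failure Modes}

FMS is due to \citet{LM}. Dynamic smoothing was developed for sparse recovery and regression by \citet{DDFG}, \citet{KMS} and \citet{PKV}. In sparse recovery, \citet{ABH} showed that one smoothing rule can fail and that another rule repairs it. Theorem~\ref{thm:trap} describes a failure that no regular rule repairs.

It is classical that high-leverage outliers can hide from residuals \citep{RL}. Outliers on a line orthogonal to $L_\star$ appear in Example~1 of \citet{ML} and in Experiment~2 of \citet{LLMZ}. We reuse this configuration in Theorem~\ref{thm:exact}(b). What is new there is its exact threshold, and the proof that no other configuration is worse.

\section{Reweighting Steps: FMS-DS and General Weights}\label{sec:alg}

Given a subspace $A$ and a function $\varphi:[0,\infty)\to[0,\infty)$, let
\begin{equation}\label{eq:step}
w_x=\varphi(\dist(x,A)),\qquad \bar w=\frac1n\sum_{x\in\X}w_x,\qquad
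S=\frac1n\sum_{x\in\X}w_x(x-m)(x-m)^\top .
\end{equation}
In a \emph{linear step}, $A$ is linear and $m=0$. In an \emph{affine step}, $m=\sum w_xx/\sum w_x$. The step returns $A'=L'+m$, where $L'$ is spanned by the top $d$ eigenvectors of $S$. Our results hold however ties are broken.

Fix $\gamma\in(0,1)$, and let $q(A)$ be the $(\lfloor\gamma n\rfloor+1)$th smallest of the residuals $\dist(x,A)$. FMS-DS takes linear steps, and AFMS-DS takes affine steps, with
\begin{equation}\label{eq:ds}
\varphi_k(r)=\min(1,\epsilon_k/r),\qquad \epsilon_k=\min\big(\epsilon_{k-1},q(A^{(k)})\big),\qquad\epsilon_{-1}=\infty .
\end{equation}
These are the weights of \citet{LLMZ} multiplied by $\epsilon_k$. If $\epsilon_k=0$, the algorithm stops and we regard the sequence as constant from then on.

For the general lower bound, we call a step \emph{$K$-regular} if $\bar w>0$ and both the supremum and the total variation of $\varphi$ are at most $K\bar w$. For example, a nonincreasing $\varphi$ that is constant and positive on $[0,q(A)]$ gives a $(1/\gamma)$-regular step. This includes smoothed $\ell_p$ weights and hard trimming. Some restriction on $\varphi$ is needed, since otherwise it could be the indicator of the set of inlier residuals.

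\section{Theoretical Analysis}\label{sec:theory}

Section~\ref{sec:trap} gives the lower bound for all regular weights. Section~\ref{sec:exact} gives the exact threshold for the weights \eqref{eq:ds}.

\subsection{Main Lower Bound}\label{sec:trap}

\begin{theorem}[A trap for all regular weights]\label{thm:trap}
For every $K\ge1$ and $\tau\in(0,1]$ there are $C,c>0$ with the following property. Let $D=d+1$ and $C/d\le\eta\le1/2$, and let $\nout\ge Cd$ be even. Let the inliers be Gaussian, or independent and uniform on the sphere of radius $\sqrt d$ in $L_\star$. There are random outliers, all of norm $\sqrt d$, and a fixed set $\T$ of hyperplanes such that, with probability at least $1-e^{-cd}$:
\begin{enumerate}
\item[(a)] $b\le1+\tau$ and $\Sin\ge\Sout/(6\sqrt\eta)$. If $\eta<1/64$, then $L_\star$ is the unique minimizer of $F$ among linear hyperplanes.
\item[(b)] Every $K$-regular step, linear or affine, that starts in $\T$ ends in $\T$.
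\item[(c)] Every member of $\T$ makes an angle of at least $89^\circ$ with $L_\star$. The PCA subspace is in $\T$, and a hyperplane with a uniformly random normal is in $\T$ with probability at least $1-2e^{-c\eta d}$.
\end{enumerate}
\end{theorem}

The outliers will resemble inliers that have been displaced along $\pm y$. While $y$ lies almost in the current subspace, inliers and outliers have almost the same residual distribution. We must show that no weight function can amplify the small difference that remains. The following lemma reduces this to a Gaussian calculation.

\begin{lemma}[Uniform approximation]\label{lem:unif}
For every $\delta>0$ there are $C,c>0$ with the following property. Let $z_1,\dots,z_{n_0}\in L_\star$ be i.i.d., and assume one of the following.
\begin{enumerate}
\item[(i)] The $z_i$ are Gaussian, or uniform on a centered sphere of radius $R$ with $1-1/C\le R^2/d\le1$. Also $d\ge C$, $n_0\ge Cd$, and $\mathcal B$ is the class of sets $\{z:u_0^\top z\in J\}$ with $u_0\in L_\star$ and $J$ an interval.
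\item[(ii)] The $z_i$ are Gaussian, $n_0\ge Cd^2$, and $\mathcal B$ is the class of all sets $\{z:\|Mz-v\|\le s\}$.
\end{enumerate}
Then, with probability at least $1-e^{-cn_0}$, all $B\in\mathcal B$, unit vectors $u\in L_\star$ and $j\in\{0,1,2\}$ satisfy
\begin{equation}\label{eq:unif}
\Big|\frac1{n_0}\sum_{i}(u^\top z_i)^j\one_B(z_i)-\E\big[(u^\top g)^j\one_B(g)\big]\Big|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Implicit constants in this proof depend only on $K$ and $\tau$. Let $t_0\le1/(100K)$ be a sufficiently small positive number, also depending only on $K$ and $\tau$.

\medskip\noindent\textbf{Construction.}
Put $H=1+\tau/2$ and $\lambda=H/\eta$. The outliers are $z+\xi\sqrt\lambda\,y$, where the vectors $z$ are independent and uniform on the sphere of radius $\sqrt{d-\lambda}$ in $L_\star$. Half of them have $\xi=1$ and half have $\xi=-1$. The inliers are written in the same form with $\xi=0$. Let $\T$ consist of the hyperplanes
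\begin{equation}\label{eq:T}
\big\{x:(u+ty/\sqrt\lambda)^\top x=h\big\},\qquad u\in L_\star,\quad\|u\|=1,\quad|t|\le t_0,\quad h\in\R .
\end{equation}
We have $\lambda/d\le2/C$, $d\ge2C$, and at least $Cd/2$ points in each of the three groups. For large $C$, Lemma~\ref{lem:unif}(i) therefore applies to each group with $\delta=t_0^2$. We work on the event that \eqref{eq:unif} holds for all three.

\medskip\noindent\textbf{The weighted covariance.}
Consider a $K$-regular step from the hyperplane \eqref{eq:T}, normalized so that $\bar w=1$. Its weights have the form $\psi(u^\top z+t\xi)$, where $0\le\psi\le K$ and $\psi$ has total variation at most $2K$. Such a function is a constant plus a difference of bounded monotone functions. It is therefore a signed mixture of indicators of intervals, of total mass at most $3K$. Hence \eqref{eq:unif} holds with the weight in place of $\one_B$ and with error $3Kt_0^2$.

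Let $\mu_j=\E[\psi(\zeta)\zeta^j]$, and let $\ave_\xi$ denote the average over a group. Expanding the identity
$\E[\psi(\zeta+s)\zeta^j]=\E[\psi(\zeta)(\zeta-s)^je^{s\zeta-s^2/2}]$
at $s=0$ gives
\begin{align*}
\ave_\xi[w]&=\mu_0+t\xi\mu_1+O(t_0^2),\\
\ave_\xi[wz]&=\big(\mu_1+t\xi(\mu_2-\mu_0)\big)u+O(t_0^2),\\
\ave_\xi[wzz^\top]&=\mu_0P_\star+(\mu_2-\mu_0)uu^\top+O(t_0).
\end{align*}
The groups have proportions $1-\eta$, $\eta/2$ and $\eta/2$. Thus $\mu_0=1+O(t_0^2)$, and an affine step has
\[
P_\star m=\mu_1u+O(t_0^2),\qquad y^\top m=\eta\sqrt\lambda\,\big(t\mu_1+O(t_0^2)\big).
\]
These formulas also hold for a linear step, where $h=0$, $\psi$ is even, and $\mu_1=0$. In both cases $S=\frac1n\sum w_xxx^\top-mm^\top$. With $\omega=\mu_2-\mu_1^2$, we obtain
\begin{equation}\label{eq:blocks}
\begin{aligned}
P_\star SP_\star&=P_\star+(\omega-1)uu^\top+O(t_0),\\
P_\star Sy&=\eta\sqrt\lambda\,\big(t(\omega-1)u+O(t_0^2)\big),\\
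y^\top Sy&=H+O(t_0^2).
\end{aligned}
\end{equation}
The Gaussian measure weighted by $\psi$ has mass $\mu_0$ and density at most $K/2$. It gives mass at most $1/2$ to the interval of radius $1/(2K)$ around $\mu_1$. Therefore
\[
\omega+O(t_0^2)=\E[\psi(\zeta)(\zeta-\mu_1)^2]\ge\frac{\mu_0-1/2}{4K^2},
\]
and so $1/(10K^2)\le\omega\le K$.

\medskip\noindent\textbf{Proof of (b).}
The new normal is an eigenvector for the smallest eigenvalue $\ell$ of $S$. Testing $S$ on $u$ and on a unit vector of $L_\star\cap u^\perp$ gives $\ell\le\min(1,\omega)+O(t_0)$. Since $H-\min(1,\omega)\ge\tau/2$, we have $y^\top Sy>\ell$. The new normal is thus not parallel to $y$, and we may write it as $u'+t'y/\sqrt\lambda$ with a unit vector $u'\in L_\star$. The $y$-component of the eigenvalue equation is
\[
t'\,(y^\top Sy-\ell)=-\sqrt\lambda\,y^\top Su'.
\]
By \eqref{eq:blocks} and $\eta\lambda=H$,
\begin{equation}\label{eq:tilt}
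|t'|\le\frac{H\,|\omega-1|\,|u^\top u'|}{H-\min(1,\omega)}\,t_0+O(t_0^2).
\end{equation}

\emph{Case 1: $\omega\le1$.} The coefficient of $t_0$ in \eqref{eq:tilt} is at most
\[
\frac{H(1-\omega)}{H-\omega}=1-\frac{\omega(H-1)}{H-\omega}\le1-\frac{H-1}{10K^2H}.
\]

\emph{Case 2: $\omega>1$.} By \eqref{eq:tilt}, $t'=O(t_0)$. The $u$-component of the eigenvalue equation then gives $(\omega-\ell)u^\top u'=O(t_0)$. Since $0<\omega-1\le\omega-\ell+O(t_0)$, it follows that $(\omega-1)|u^\top u'|=O(t_0)$. A second use of \eqref{eq:tilt} yields $t'=O(t_0^2)$.

In both cases $|t'|\le t_0$ once $t_0$ is small enough. This proves (b).

\medskip\noindent\textbf{Proof of (c).}
A member of $\T$ has $\cos\theta_1\le t_0/\sqrt\lambda\le0.01<\cos89^\circ$. The step with $\varphi\equiv1$ is $1$-regular and returns the PCA subspace, which is therefore in $\T$ by (b). A unit vector $\nu$ with $|\nu^\top y|\le t_0/\sqrt{2\lambda}$ is normal to members of $\T$ for every offset. For uniform $\nu$, the bound $\Pr(|\nu^\top y|>s)\le2e^{-Ds^2/2}$ shows that this inequality fails with probability at most $2\exp(-t_0^2\eta d/(4H))$.

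\medskip\noindent\textbf{Proof of (a).}
By \eqref{eq:unif}, the average of $xx^\top$ over the outliers is $\lambda yy^\top+P_\star+O(t_0^2\sqrt\lambda)$. Since $\lambda\ge1$, we get $b\le H+O(t_0^2)\le1+\tau$. Likewise, $\Sin\ge\nin(\sqrt{2/\pi}-2t_0^2)\ge n/4$.

By Cauchy--Schwarz, $\sum_{\Xout}|p^\top x|\le n\sqrt{\eta b}\,\|p\|$ for every vector $p$. Hence $\Sout\le n\sqrt{2\eta}$, which gives the stated ratio. Finally, let $L$ have unit normal $\nu$ with $\nu^\top y\ge0$. Then $\|\nu-y\|\le\sqrt2\sin\theta_1$, and
\[
F(L)-F(L_\star)\ge\Sin\sin\theta_1-n\sqrt{2\eta}\,\|\nu-y\|\ge n\big(\tfrac14-2\sqrt\eta\big)\sin\theta_1 .\qedhere
\]
\end{proof}

\begin{remark}[Dynamic smoothing is covered]
The running minimum in \eqref{eq:ds} preserves regularity inside $\T$. Take $K=(32/\gamma)^2$. For $A\in\T$, \eqref{eq:unif} shows that at most a fraction $s+t_0^2$ of the residuals are at most $s$. Hence $\epsilon_k\ge\gamma/2$ while the iterates stay in $\T$. Since $\frac1n\sum_\X xx^\top\preceq4I$, the center at step $k$ has norm at most $2/\sqrt{\bar w_k}$. The next mean residual is then at most $4/\sqrt{\bar w_k}$, and Markov's inequality gives $\bar w_{k+1}\ge\gamma\sqrt{\bar w_k}/32$. As $\bar w_0\ge\gamma$, induction shows that every step has $\bar w_k\ge1/K$ and stays in $\T$.
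\end{remark}

\subsubsection{Discussion of the Lower Bound}

With one percent outliers and $n=O(d)$ points, $L_\star$ is the unique minimizer of $F$, yet regular IRLS needs $e^{\Omega(d)}$ uniformly random restarts. With spherical inliers all points have equal norm, so normalizing the data has no effect. For comparison, $d$ randomly chosen data points are all inliers with probability about $(1-\eta)^d$. Randomly restarted IRLS can thus improve on blind sampling only in the constant of the exponent.

Taking $\eta=1/(36R^2)$ gives data with $\Sin\ge R\,\Sout$ for any $1\le R\le c\sqrt d$, on which a random start succeeds with probability at most $2e^{-\Omega(d/R^2)}$. So no condition of the form $\Sin\ge o(\sqrt d)\Sout$ can by itself ensure convergence. This holds even for hyperplanes and for random initialization.

\subsection{Exact Threshold for Linear and Affine FMS-DS}\label{sec:exact}

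\begin{theorem}[Exact threshold]\label{thm:exact}
For every $\gamma\in(0,1)$ there are $\eta_0,C>0$, and for every $\tau>0$ there are further constants $C',c'>0$, with the following property. Let $D>d\ge1$, and take $\nin\ge C'd^2$ Gaussian inliers. With probability at least $1-e^{-c'\nin}$, both FMS-DS and AFMS-DS satisfy:
\begin{enumerate}
\item[(a)] For all outliers with $\eta\le\eta_0$ and $\eta+b\le\gamma-\tau$, and for every initialization,
\[
\err(A^{(k)})\le C\,(3/4)^k\err(A^{(0)})\qquad\text{for all }k\ge0 .
\]
\item[(b)] Let $\nout>0$ be even, $\eta\le\gamma/2$ and $\eta+b\ge\gamma+\tau$. Place half of the outliers at each of the points $\pm\sqrt{b/\eta}\,y$. Then, for a nonempty open set of initializations, $\theta_1(L^{(k)},L_\star)=\pi/2$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

The outliers in (a) may depend on the inliers. The constant $\eta_0$ does not depend on the margin $\tau$, so we obtain an exact threshold in each sufficiently large fixed dimension.

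\begin{corollary}\label{cor:sphere}
In the spherical adversarial model, fix $\rho=d/\sigma_{\mathrm{in}}^2\ge\max(2,1/\eta_0)$. As $n\to\infty$, the infimum of the outlier fractions at which FMS-DS can fail to converge globally tends in probability to $\gamma/(1+\rho)$. The same holds for AFMS-DS. For $\sigma_{\mathrm{in}}=1$, this fraction is $\gamma/(d+1)$.
\end{corollary}

\begin{proof}
All admissible outliers have $b\le\eta\rho$, and those of part (b) attain equality. Moreover, $\gamma/(1+\rho)<\min(\eta_0,\gamma/2)$. Apply Theorem~\ref{thm:exact} with arbitrarily small $\tau$.
\end{proof}

The proof of Theorem~\ref{thm:exact} uses three more lemmas. For $A=L+v$ and $\epsilon>0$, define the Gaussian residual, weight and weighted mean by
\[
r=\|Mg-v\|,\qquad w=\min(1,\epsilon/r),\qquad \bar g=\E[wg]/\E w .
\]
The weight is a probability mixture of indicators:
\begin{equation}\label{eq:layer}
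w=\int_\epsilon^\infty\one\{r\le s\}\,\epsilon s^{-2}\,ds .
\end{equation}

The first lemma explains why the quantile level itself is the threshold. It extends the Gaussian integration-by-parts identity for the score function of \citet{Huber}.

\begin{lemma}[Weighted variance]\label{lem:stein}
For all unit vectors $u\in L_\star$ and all $h\in\R$,
\[
\E[w\,(u^\top g-h)^2]\ge\Pr(r\le\epsilon).
\]
\end{lemma}

The second lemma is deterministic. It shows that any spectral advantage of the inliers, however slight, shrinks the sines of the principal angles by $1/\sqrt2$, up to an error proportional to $\sqrt\eta$.

\begin{lemma}[One step]\label{lem:step}
Take a linear or affine step from $A=L+v$ with $w_x=\min(1,\epsilon/\dist(x,A))$. Suppose that
\begin{equation}\label{eq:a}
\frac1n\sum_{x\in\Xin}w_x(u^\top x-h)^2\ge a>b\qquad\text{for all unit }u\in L_\star\text{ and all }h\in\R .
\end{equation}
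Let $M'$ be the restriction of $Q_{L'}$ to $L_\star$. There is a linear map $N:L_\star\to\R^D$ with $\sigma_j(N)\le\sigma_j(M)/\sqrt2$ for all $j$ and
\[
\|M'-N\|_F\le\frac{\sqrt\eta}{a}(\epsilon+\|v\|)(\sqrt b+\|m\|).
\]
In addition, $\|Q_\star m\|\le\sqrt\eta\,(\sqrt b\,\|M\|+\epsilon+\|v\|)/\bar w$.
\end{lemma}

The third lemma converts smaller angles into a smaller quantile. This needs care in the affine case, because the center moves and the principal directions may rotate.

\begin{lemma}[Quantile gain]\label{lem:quant}
There are $C$ and $0<\kappa\le\min(\gamma,1-\gamma)/2$, depending only on $\gamma$, with the following property. If $\Pr(r\le\epsilon)\ge\gamma-\kappa$, then $\err(A)\le C\epsilon$ and $\|\bar g\|\le C$. Moreover, every $N$ with $\sigma_j(N)\le\sigma_j(M)/\sqrt2$ for all $j$ satisfies
\[
\Pr\big(\|N(g-\bar g)\|\le0.74\,\epsilon\big)\ge\gamma+\kappa .
\]
\end{lemma}

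\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume $\tau\le\gamma/2$. Here $C$ denotes constants that depend only on $\gamma$. We take $\eta_0=\eta_0(\gamma)$ and $\delta=\delta(\gamma,\tau)$ sufficiently small, and both below $\kappa/4$. We work on the event of Lemma~\ref{lem:unif}(ii) for the inliers. By \eqref{eq:layer}, the bound \eqref{eq:unif} also holds with $w$ in place of $\one_B$.

\medskip\noindent\textbf{Proof of (a).}
At least $(\gamma-\eta)n$ inliers have residual at most $q(A)$. Also, $q(A)\le s$ whenever more than $\gamma n$ inliers have residual at most $s$. Thus every $A$ satisfies
\begin{gather}
(1-\eta)\Pr(r\le q(A))\ge\gamma-\eta-\delta,\label{eq:F1}\\
\Pr(r\le s)\ge\gamma+\kappa/2\quad\Longrightarrow\quad q(A)\le s.\label{eq:F2}
\end{gather}
By \eqref{eq:F1}, Lemma~\ref{lem:quant} applies to every positive $\epsilon\ge q(A)$, so $\err(A)\le Cq(A)$. By \eqref{eq:F2} and Markov's inequality, $q(A)\le C\err(A)$.

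It now suffices to prove that a step with $\epsilon=q(A)>0$ has
\begin{equation}\label{eq:contract}
q(A')\le\tfrac34\,q(A).
\end{equation}
Indeed, induction then gives $\epsilon_k=q(A^{(k)})\le(3/4)^kq(A^{(0)})$ for every $k$.

For such a step, $\bar w\ge\gamma$, $\E w\ge\gamma/2$ and $\|\bar g\|\le C$. The weighted mean $\bar z$ of the inliers therefore satisfies $\|\bar z-\bar g\|\le C\delta$. The left side of \eqref{eq:a} is smallest at $h=u^\top\bar z$. By \eqref{eq:unif}, Lemma~\ref{lem:stein} and \eqref{eq:F1}, its value there is at least
\[
(1-\eta)\Pr(r\le\epsilon)-C\delta\ge\gamma-\eta-(C+1)\delta .
\]
Hence \eqref{eq:a} holds with $a=\gamma-\eta-\tau/2$, which exceeds $b$ and is at least $\gamma/2$.

In an affine step, $\bar w\,(m-\bar z)=\frac1n\sum_{\Xout}w_x(x-\bar z)$, and this vector has norm at most $\sqrt{\eta b}+\eta\|\bar z\|$. In a linear step, $v=0$ and $m=\bar g=0$. In both cases $\|m-\bar g\|\le C(\delta+\sqrt\eta)$.

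Take $N$ from Lemma~\ref{lem:step}. Then $\dist(g,A')=\|Q_{L'}(g-m)\|\le\|N(g-\bar g)\|+Z$, where
\[
Z=\|N\|\,\|\bar g-P_\star m\|+\|(M'-N)(g-P_\star m)\|+\|Q_\star m\| .
\]
Since $\|M\|+\|v\|\le C\epsilon$, Lemma~\ref{lem:step} gives $\E Z\le C(\delta+\sqrt\eta)\epsilon$. For small $\eta_0$ and $\delta$, it follows that $\Pr(Z>0.01\epsilon)\le\kappa/2$. Lemma~\ref{lem:quant} now yields
\[
\Pr\big(\dist(g,A')\le0.75\,\epsilon\big)\ge\gamma+\kappa/2 ,
\]
and \eqref{eq:F2} proves \eqref{eq:contract}.

\medskip\noindent\textbf{Proof of (b).}
Let $V=L_\star\oplus\R y$, $h_0=\min(\gamma,\tau)/12$ and $p(s)=\Pr(|\zeta|\le s)$, and assume $\delta\le h_0/8$. Let $\T_0$ consist of the subspaces
\[
A_{u,h}=\{x\in V:u^\top x=h\},\qquad u\in L_\star,\quad\|u\|=1,\quad|h|\le h_0,
\]
with $h=0$ in the linear case. Each is parallel to $y$, and so has $\theta_1=\pi/2$. Define the interval
\[
J=\{s>0:\ p(s)>\gamma/3,\ \ (1-\eta)p(s)<\gamma-\eta+2h_0\}.
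\]
We will use the bounds $p(s)-|h|\le\Pr(|\zeta-h|\le s)\le p(s)$.

First we show that $q=q(A_{u,h})$ lies in $J$. By \eqref{eq:F1}, $p(q)\ge\gamma/2-\delta>\gamma/3$. Thus $q\ge p(q)>h_0$, while every outlier has residual $|h|\le h_0$. At most $\gamma n$ residuals are strictly below $q$, so
\[
\eta+(1-\eta)\big(p(q)-h_0-\delta\big)\le\gamma .
\]
This proves $q\in J$.

Next we show that a step from $A_{u,h}$ with any $\epsilon\in J$ ends in $\T_0$. Put $\zeta=u^\top g$. The product $w\,(\zeta-h)$ equals $\zeta-h$ clipped to $[-\epsilon,\epsilon]$. Differentiation in $h$ and Gaussian integration by parts give, respectively,
\[
\E[w\,(\zeta-h)]=-\int_0^h\Pr(|\zeta-s|\le\epsilon)\,ds,\qquad
\E[\zeta w\,(\zeta-h)]=\Pr(|\zeta-h|\le\epsilon).
\]
Consequently $\E[w\,(\zeta-h)^2]\le p(\epsilon)+h^2$. The integrand in the first identity is at least $\gamma/4$, so $|u^\top\bar g-h|\ge\gamma|h|/4$. The vector $\bar g$ is parallel to $u$, and $u^\top\bar g$ lies between $0$ and $h$, as shown in the proof of Lemma~\ref{lem:stein}. Hence $\|\bar g\|\le(1-\gamma/4)h_0$.

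All outliers have weight $1$, and they sum to zero. Therefore $m\in L_\star$ and $Sy=by$. By \eqref{eq:unif},
\begin{equation}\label{eq:strict}
\begin{gathered}
\|m\|\le\|\bar g\|+C\delta<h_0,\\
u^\top Su\le\frac1n\sum_{x\in\X}w_x(u^\top x-h)^2\le(1-\eta)p(\epsilon)+h_0^2+4\delta\le\gamma-\eta+3h_0<b .
\end{gathered}
\end{equation}
The data almost surely span $V$ affinely, so $S$ has range $V$. By \eqref{eq:strict}, its smallest eigenvalue on $V$ is below $b$. The unit eigenvector $u'\in V$ that the step discards is therefore orthogonal to $y$. Thus $A'=A_{u',\,u'^\top m}\in\T_0$.

The interval $J$ is closed under taking minima, so iterates that start in $\T_0$ remain there. Finally, let $A^{(0)}$ be sufficiently close to a fixed member of $\T_0$. By continuity, $q(A^{(0)})\in J$, the outliers still have weight $1$, and the strict inequalities $\|m\|<h_0$ and $u^\top Su<b$ persist. Hence $A^{(1)}\in\T_0$ and $\epsilon_0\in J$, which completes the proof.
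\end{proof}

\subsubsection{Discussion of the Threshold}

\noindent\textbf{Room in the earlier guarantee.}
For large Gaussian samples, Assumptions~1 and~3 of \citet{LLMZ} force $b\le\frac1{20}\E[\zeta^2\one\{|\zeta|\le0.675\}]<0.004$. Theorem~\ref{thm:exact} shows that the true limit is $\gamma-\eta$. Their restriction $\gamma\le\nin/(2n)$ is not needed in this model, and it costs a factor of two. For each $\tau$, a choice of $\gamma$ near $1$ handles $b\le1-\tau$ when $\eta$ is small. By Theorem~\ref{thm:trap}, no regular weights handle $b\le1+\tau$ in all dimensions.

\medskip\noindent\textbf{The affine question.}
Let $\sigma_{\mathrm{in}}=1$. By their Proposition~3, the data assumptions of the local affine theorem of \citet{LLMZ} hold once $\nin/\nout\gtrsim\sqrt d$. Corollary~\ref{cor:sphere} places the global threshold at $\nin/\nout=(d+1)/\gamma-1$. Their additional hypothesis that the iterates stay near the true subspace therefore cannot be dropped.

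\section{Additional Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:unif}}

We first compare the empirical averages with expectations under the law of $z_1$. This law is subgaussian with an absolute constant. For a fixed index set $I$, Theorem~4.6.1 of \citet{Vershynin} gives
\[
\sup_{\|u\|=1}\sum_{i\in I}(u^\top z_i)^2\le C_1(|I|+d+s^2)
\]
with probability at least $1-2e^{-s^2}$, where $C_1$ is absolute. Take $k=\lceil\alpha n_0\rceil$ and $s^2=2k\log(en_0/k)$, and apply a union bound over the sets of size $k$. For small $\alpha=\alpha(\delta)$ and $n_0\ge d/\alpha$, every such sum with $|I|\le k$ is at most $\delta n_0/8$.

Choose $T=T(\delta)\ge1$ with $\E[(u^\top z_1)^2\one\{|u^\top z_1|>T\}]\le\min(\alpha/2,\delta/8)$. The members of $\mathcal B$, together with their intersections with halfspaces, form a class of VC dimension $O(d)$ in case (i). In case (ii) the dimension is $O(d^2)$, since $\mathcal B$ consists of sublevel sets of quadratic polynomials. For a class of VC dimension $v_0$, the expected uniform deviation of empirical probabilities is $O(\sqrt{v_0/n_0})$ \citep[Theorem~8.3.23]{Vershynin}. By the bounded differences inequality, all these deviations are at most $\delta'=\min(\alpha/4,\delta/(8T^2))$, except with probability exponentially small in $n_0$.

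In particular, for each $u$, at most $\alpha n_0$ points have $|u^\top z_i|>T$. Clipping $u^\top z$ to $[-T,T]$ therefore changes both the empirical average and the expectation by at most $\delta/8$. The clipped first and second powers are signed mixtures of halfspace indicators, of total mass at most $2T^2$. The total deviation is thus at most $\delta/4+2T^2\delta'\le\delta/2$.

It remains to replace the spherical law by the Gaussian law in case (i). Each expectation involves only a two-dimensional projection of $z_1$, which has density
\[
\frac{d-2}{2\pi R^2}\Big(1-\frac{\|p\|^2}{R^2}\Big)_+^{(d-4)/2},\qquad p\in\R^2 .
\]
For $d\ge8$ and $d/2\le R^2\le d$, this is at most $e^{-\|p\|^2/4}$. It tends to the standard Gaussian density as $d\to\infty$ and $R^2/d\to1$. By dominated convergence, the replacement costs at most $\delta/2$ for large $C$, uniformly in $B$ and $u$. \qed

\subsection{Proof of Lemma~\ref{lem:stein}}

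Put $\zeta=u^\top g$ and condition on $g-\zeta u$. It suffices to prove the conditional inequality. We have $r^2=\alpha^2(\zeta-\mu)^2+\beta^2$ for some constants $\alpha$, $\beta$ and $\mu$. As a function of $\zeta$, the weight $w$ is positive, Lipschitz, symmetric about $\mu$, and nonincreasing in $|\zeta-\mu|$. Almost everywhere,
\[
w+(\zeta-\mu)w'=\begin{cases}1,&r\le\epsilon,\\ w\beta^2/r^2,&r>\epsilon.\end{cases}
\]

The minimizing value of $h$ is $\bar\zeta=\E[w\zeta]/\E w$, and it lies between $0$ and $\mu$. To see this, assume by symmetry that $\mu\ge0$. For $s\ge0$ we have $w(s)\ge w(-s)$, which gives $\bar\zeta\ge0$. The Gaussian density at $\mu+s$ is at most its value at $\mu-s$, which gives $\bar\zeta\le\mu$.

Gaussian integration by parts gives $\E w'=\bar\zeta\,\E w$ and
\begin{align*}
\E[w\,(\zeta-\bar\zeta)^2]&=\E[\zeta w\,(\zeta-\bar\zeta)]=\E[w+(\zeta-\bar\zeta)w']\\
&=\E[w+(\zeta-\mu)w']+(\mu-\bar\zeta)\,\bar\zeta\,\E w\ \ge\ \Pr(r\le\epsilon).
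\end{align*}
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

\textbf{The new angles are at most $\pi/4$.}
This is part of the $\tan2\theta$ theory of \citet{DK}, and we include a short proof. By \eqref{eq:a}, $u^\top Su\ge a$ for unit $u\in L_\star$. For unit $u\perp L_\star$ we have $u^\top Su\le\frac1n\sum_\X w_x(u^\top x)^2\le b$. Let the columns of $U$ be an orthonormal eigenbasis of $L'$. Then $SU=U\Lambda$ with $\Lambda$ diagonal, and $\Lambda\succeq aI$ by the Courant--Fischer theorem.

Put $\Gamma=P_\star-Q_\star$ and $s=(a+b)/2$. The off-diagonal blocks cancel in $\Gamma(S-sI)+(S-sI)\Gamma$, so this matrix is positive definite. Hence $B=U^\top\Gamma U$ satisfies $B(\Lambda-sI)+(\Lambda-sI)B\succ0$. Evaluating this form at each eigenvector of $B$ shows that $B\succ0$. In other words,
\begin{equation}\label{eq:45}
\|P_\star u\|^2\ge\|u\|^2/2\qquad\text{for all }u\in L'.
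\end{equation}

\noindent\textbf{Decomposing the update.}
In both types of step, $S=\frac1n\sum_\X w_xx(x-m)^\top$. Since $Q_\star$ annihilates the inliers,
\[
Q_\star U=Q_\star SU\Lambda^{-1}=Q_\star P_LG+Q_\star Q_LG,\qquad
G=\frac1n\sum_{x\in\Xout}w_xx(x-m)^\top U\Lambda^{-1}.
\]
Let $p\in\R^D$ and $f\in\R^d$ be unit vectors, and put $u=U\Lambda^{-1}f$. By Cauchy--Schwarz, \eqref{eq:a} and \eqref{eq:45},
\begin{align*}
(p^\top Gf)^2&\le b\cdot\frac1n\sum_{x\in\Xout}w_x\big(u^\top(x-m)\big)^2\le b\big(u^\top Su-a\|P_\star u\|^2\big)\\
&\le b\,f^\top\Big(\Lambda^{-1}-\frac a2\Lambda^{-2}\Big)f\le\frac b{2a}.
\end{align*}
Thus $\|G\|\le1/\sqrt2$.

Next, $w_x\|Q_Lx\|\le w_x\dist(x,A)+\|v\|\le\epsilon+\|v\|$. The matrix with columns $w_xQ_Lx/\sqrt n$, $x\in\Xout$, therefore has Frobenius norm at most $\sqrt\eta(\epsilon+\|v\|)$. The matrix with columns $(x-m)/\sqrt n$ has spectral norm at most $\sqrt b+\|m\|$. It follows that
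\[
\|Q_LG\|_F\le\frac{\sqrt\eta}{a}(\epsilon+\|v\|)(\sqrt b+\|m\|).
\]

The first $d$ singular values of $Q_\star U$ and of $Q_\star P_L$ are those of $M'$ and of $M$, respectively, because they are sines of principal angles. Define $N$ to have the singular vectors of $M'$ and the singular values $\sigma_j(Q_\star P_LG)\le\sigma_j(M)/\sqrt2$. The inequality $\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\|X-Y\|_F^2$ of \citet{Mirsky} gives $\|M'-N\|_F\le\|Q_LG\|_F$, as required.

Finally, in an affine step,
\[
\bar w\,Q_\star m=Q_\star P_L\,\frac1n\sum_{x\in\Xout}w_xx+Q_\star\,\frac1n\sum_{x\in\Xout}w_xQ_Lx .
\]
The two terms have norms at most $\|M\|\sqrt{\eta b}$ and $\eta(\epsilon+\|v\|)$. In a linear step, $m=0$. \qed

\subsection{Proof of Lemma~\ref{lem:quant}}

\textbf{A monotone ratio.}
Let $\Phi(s)=\Pr(\|Mg-v\|^2\le s)$ and $\Phi_0(s)=\Pr(\|Mg\|^2\le s)$. In singular coordinates, $r^2$ is a nonnegative constant plus a weighted sum of independent variables of the form $(\zeta-\mu)^2$. Each of these has the law of $\chi^2_1+\chi^2_{2\Pi}$, with independent summands and $\Pi$ Poisson of mean $\mu^2/2$. Hence $r^2$ has the law of $\|Mg\|^2+Y$ for an independent $Y\ge0$. In particular, $\Phi\le\Phi_0$ for every offset $v$.

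The set $\{(z,s):\|Mz\|^2\le s\}$ is convex, and marginals of log-concave functions are log-concave \citep{Prekopa}. So $\Phi_0$ is log-concave, and therefore
\begin{equation}\label{eq:ratio}
\frac{\Phi(s)}{\Phi_0(s)}=\E\,\frac{\Phi_0(s-Y)}{\Phi_0(s)}\quad\text{is nondecreasing in }s>0 .
\end{equation}

\noindent\textbf{Size bounds.}
Put $f=\Phi_0(\epsilon^2)$, so that $f\ge\Phi(\epsilon^2)\ge\gamma/2$. We have
\[
f\le e\,\E e^{-\|Mg\|^2/\epsilon^2}\le e\,\big(1+2\|M\|_F^2/\epsilon^2\big)^{-1/2},
\]
and hence $\|M\|_F\le C\epsilon$. The event $r\le\epsilon$ implies $\|Mg\|\ge\|v\|-\epsilon$, so Markov's inequality gives $\|v\|\le C\epsilon$. Since $\E[wg]=\E\nabla w$ and $\|\nabla w\|\le w\|M\|/\epsilon$, we also have $\|\bar g\|\le\|M\|/\epsilon\le C$.

\medskip\noindent\textbf{The cost of moving the center.}
Regard $w$ as a function on $L_\star$. A change of variables and Jensen's inequality give
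\[
\E[w(g+\bar g)]=\E\big[w(g)\,e^{\bar g^\top g-\|\bar g\|^2/2}\big]\ge e^{\|\bar g\|^2/2}\,\E w .
\]
On the other hand, \eqref{eq:layer}, the bound $\Phi\le\Phi_0$ for the offset $v-M\bar g$, and \eqref{eq:ratio} give
\[
\E[w(g+\bar g)]\le\int_\epsilon^\infty\Phi_0(s^2)\,\epsilon s^{-2}\,ds
\le\frac f{\Phi(\epsilon^2)}\int_\epsilon^\infty\Phi(s^2)\,\epsilon s^{-2}\,ds=\frac f{\Phi(\epsilon^2)}\,\E w .
\]
Together these yield
\begin{equation}\label{eq:center}
e^{-\|\bar g\|^2/2}\ge\Phi(\epsilon^2)/f .
\end{equation}
For a symmetric set $B$,
\[
\Pr(g-\bar g\in B)=e^{-\|\bar g\|^2/2}\,\E[\one_B(g)\cosh(\bar g^\top g)]\ge e^{-\|\bar g\|^2/2}\Pr(g\in B).
\]
The law of $\|Ng\|$ depends only on the singular values of $N$, and $2\cdot0.74^2>1.09$. Therefore
\begin{equation}\label{eq:gain}
\Pr\big(\|N(g-\bar g)\|\le0.74\,\epsilon\big)\ge e^{-\|\bar g\|^2/2}\,\Phi_0(1.09\,\epsilon^2).
\end{equation}

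\noindent\textbf{A uniform gain.}
We have $f\le\Pr(\|M\||\zeta|\le\epsilon)\le\Pr(\|\bar g\||\zeta|\le1)$, so $\|\bar g\|\to0$ uniformly as $f\to1$. Hence there is $f_0=f_0(\gamma)\in(0,1)$ such that, when $f\ge f_0$, the right side of \eqref{eq:gain} is at least $(1+\gamma)/2\ge\gamma+\kappa$.

Now suppose $f<f_0$. Since $\|M\|_F\le C\epsilon$, Markov's inequality provides $R=R(\gamma)\ge2$ with $\Phi_0(R\epsilon^2)\ge(1+f_0)/2$. By log-concavity,
\[
\frac{\Phi_0(1.09\,\epsilon^2)}{f}\ge\Big(\frac{1+f_0}{2f_0}\Big)^{0.09/(R-1)}=:1+c_1 ,
\]
where $c_1>0$ depends only on $\gamma$. By \eqref{eq:center}, the right side of \eqref{eq:gain} is at least $(1+c_1)(\gamma-\kappa)$. This is at least $\gamma+\kappa$ when $\kappa\le c_1\gamma/(2+c_1)$. \qed

\section{Conclusion}

For Gaussian inliers and a small outlier fraction, the worst-case limit of globally convergent residual reweighting is the spectral threshold of PCA. Quantile smoothing attains the fraction $\gamma$ of this limit, for both linear and affine subspaces. Above the limit, neither other regular weights nor random initialization can restore convergence.

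Several questions remain. Theorem~\ref{thm:exact}(a) assumes isotropic inliers and $\eta\le\eta_0(\gamma)$, and we do not know whether the formula $\gamma/(d+1)$ persists for small $d$. Theorem~\ref{thm:trap} is proved for hyperplanes, and its constants depend on $K$. It does not cover weights that use leverage scores or the whole residual history of a point, which are natural candidates for passing the threshold.

\end{document}
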